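\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\ind}{\mathbf 1}
\newcommand{\tN}{\widetilde N_n}
\newcommand{\hN}{\widehat N_n}
\newcommand{\hv}{\widehat v_n}
\newcommand{\ce}{\check\eta_n}
\newcommand{\tp}{\widetilde\pi}
\DeclareMathOperator{\osc}{osc}

\begin{document}
\title{Estimating the Upcrossings Index at a Level\\ Chosen by Counting Upcrossings}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract:} The runs estimator of the upcrossings index $\eta$ is known to be consistent and asymptotically normal at a deterministic level whose expected number of upcrossings is $k\to\infty$. We study it at the empirical counterpart of that level, the highest level that the sample upcrosses $k$ times. The number of upcrossings is not monotone in the level, so this choice has a selection effect. We show that the effect is governed by the mean duration $m$ of an excursion above the level. Under mixing, moment and regularity conditions that allow the extremal index to be zero, the estimator is consistent if $\log m=o(k)$ and has the usual normal limit if $m=o(\sqrt k)$. In between, its error is, to first order, non-positive and at most $\sqrt{\log(m^2/k)}$ standard errors in size. Both thresholds and this constant are sharp: for a family of regenerative sequences we find the limit in every regime.

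\section{Introduction and preliminary results}

Consider a strictly stationary sequence ${\bf X}=\{X_i\}_{i\in\mathbb Z}$ with a continuous marginal distribution, and write $e_i(u)=\ind\{X_i\le u<X_{i+1}\}$ for the indicator of an upcrossing of $u$ at instant $i$. A \emph{run} of length $j$ is a maximal string of upcrossings at instants $i,i+2,\dots,i+2(j-1)$. The numbers of upcrossings and of runs in a sample $X_1,\dots,X_n$ are
\[
\tN(u)=\sum_{i=1}^{n-1}e_i(u),\qquad \hN(u)=\sum_{i=1}^{n-3}(1-e_i(u))\,e_{i+2}(u).
\]
Put
\[
p(u)=P(X_1>u),\qquad q(u)=E[e_1(u)],\qquad g(u)=E[e_1(u)(1-e_3(u))].
\]
Let $\tp_u$ be the run length distribution, so that a run of length $j$ ends at a given instant with probability $g(u)\tp_u(j)$.

Following Ferreira \cite{f06}, ${\bf X}$ has \emph{upcrossings index} $\eta$ if, for each $\nu>0$, there are levels $u_n$ with $nq(u_n)\to\nu$ and $P(\tN(u_n)=0)\to e^{-\eta\nu}$. Under the local dependence condition $\widetilde D^{(3)}$ of \cite{f06}, a cluster of upcrossings is asymptotically a single run and $1/\eta$ is the limiting mean run length. This leads to the runs estimator
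\[
\widehat\eta_n(u)=\hN(u)/\tN(u).
\]
Sebasti\~ao, Martins, Ferreira and Pereira \cite{smfp} studied it at deterministic levels $v_n$ such that
\begin{equation}\label{level}
nq(v_n)\approx k,\qquad k=k(n)\to\infty
\end{equation}
(our $k$ is their $c_n\nu$). They obtained consistency and a normal limit at rate $\sqrt k$, with variance
\begin{equation}\label{s}
s^2=\eta(\eta^2\sigma^2-1),
\end{equation}
where $\sigma^2$ is the limiting second moment of the run length.

The level $v_n$ is unknown. Section 5 of \cite{smfp} points out that no order statistic of prescribed rank corresponds to (\ref{level}), and prescribes the number of \emph{exceedances} instead. Consistency is then proved for levels that are normalized for exceedances and upcrossings at once. Martins and Sebasti\~ao \cite{ms} treat a blocks estimator in the same way. However, (\ref{level}) has an empirical solution of its own.

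\begin{definition}
Let $\hv=\sup\{u:\tN(u)\ge k\}$ and $\ce=\widehat\eta_n(\hv-)$. Thus $\ce$ is the runs estimator at the largest observation that is upcrossed at least $k$ times. If there is none, put $\ce=1$.
\end{definition}

The level $\hv$ is the empirical return level for the period $n/k$, when return periods are measured between upcrossings. We ask whether it can take the place of $v_n$.

For statistics based on exceedances, replacing a quantile by an order statistic usually leaves the limit unchanged. See Cai \cite{cai} for the runs estimator of the extremal index $\theta$, and Drees and Kne\v zevi\'c \cite{dk}, who build on Drees and Rootz\'en \cite{dr}, for spectral tail processes. These proofs rest on the tightness of a process indexed by the level. Our problem differs in two respects. First, $u\mapsto\tN(u)$ is not monotone, so $\hv$ may be a level at which the runs happen to be long. Second, the mean duration of an excursion above $v_n$,
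\[
m_n=p(v_n)/q(v_n),
\]
need not be bounded. It is bounded for levels normalized in both senses, but it tends to infinity when $\theta=0<\eta$. That is the case in which upcrossings still describe the clustering and exceedances no longer do. A zero extremal index occurs, for instance, in queues with subexponential input (Asmussen \cite{asm}). For large $m_n$ tightness can fail, and we know of no earlier study of $\ce$ in either case.

The answer depends on the quantities
\[
\mu_n=m_n/\sqrt k,\qquad L_n=\log(2+\mu_n).
\]
Section 2 states the assumptions, and Section 3 bounds the fluctuations of the counts across levels. In Section 4 we show that $\ce-\eta=O_P(\sqrt{L_n/k})$ whenever $\log m_n=o(k)$. In Section 5 we prove asymptotic normality for $\mu_n\to0$. For $\mu_n\to\infty$ we confine the error, to first order, to the interval $[-s\sqrt{2L_n/k},\,0]$, and we give a general criterion for normality to fail and a way of restoring it. The examples of Section 6 show that both thresholds and the constant $s$ are sharp. Section 7 concludes.

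\section{The assumptions}

Throughout, $k\to\infty$ (not necessarily through integers) and $p(v_n)\to0$. We measure levels by $x_n(u)=p(u)/p(v_n)$ and put $I_n=\{u:x_n(u)\le2\}$. A deterministic sequence $u_n$ is \emph{close to} $v_n$ if $x_n(u_n)\to1$. A limit that holds for all such sequences holds uniformly on any sets on which $x_n\to1$ uniformly.

Let $\beta(l)$ be the total variation distance between the joint law of $\{X_i\}_{i\le0}$ and $\{X_i\}_{i\ge l}$ and the product of their laws. For a block length $r_n$ write
\[
T(u)=\sum_{i=1}^{r_n}e_i(u),\quad R(u)=\sum_{i=1}^{r_n}e_i(u)(1-e_{i+2}(u)),\quad B=\sup_{u\in I_n}T(u),\quad \delta_n=\frac{r_nk}{n}.
\]
The following conditions are assumed in Sections 2--5.

\begin{itemize}
\item[(C1)] There are integers $3\le l_n=o(r_n)$ such that $r_n=o(n)$ and $(n/r_n)\beta(l_n-2)\to0$.
\item[(C2)] $E[B^3]=O(\delta_n)$.
\item[(C3)] Uniformly on $I_n$,
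\[
nq(u)=k+k\,h_n(u)(x_n(u)-1)+O(\sqrt k),
\]
where $c_1\le h_n(u)\le c_2$ for some positive constants $c_1,c_2$.
\item[(C4)] There is a distribution $\tp$ on $\{1,2,\dots\}$, with mean $1/\eta$ and second moment $\sigma^2<\infty$, such that for every $u_n$ close to $v_n$
\begin{gather*}
P\Big(e_1(u_n)=1,\ e_3(u_n)=0,\ \sum_{i=4}^{r_n}e_i(u_n)>0\Big)=o(k/n),\\
\tp_{u_n}(j)\to\tp(j)\quad(j\ge1),\qquad \sqrt k\,\big(g(u_n)/q(u_n)-\eta\big)\to0.
\end{gather*}
\end{itemize}

\begin{remark}
Condition (C4) consists of $\widetilde D^{(3)}$ at intermediate levels, convergence of the run lengths, and the bias condition of Corollary 4.2 of \cite{smfp}. Condition (C3) says that (\ref{level}) identifies the level. It holds if $q$ is proportional to a positive power of $p$, up to a relative error $O(k^{-1/2})$.

Conditions (C1) and (C2) ask more than their counterparts in \cite{smfp}, because all levels have to be handled at once. In particular, the uniform AR(1) process considered there is not $\beta$-mixing and is not covered. On the other hand, we impose no moment condition on the number of exceedances in a cluster.
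\end{remark}

The letter $C$ denotes constants that may change from line to line, and inequalities are meant for large $n$. By (C3), $q(u_n)\sim k/n$ for $u_n$ close to $v_n$. Since $(r_nq(v_n))^3\le E[B^3]$, condition (C2) forces $\delta_n=O(1)$.

\begin{lemma}\label{mom}
If $u_n$ is close to $v_n$ and $s^2$ is given by (\ref{s}), then
\[
E[(R(u_n)-\eta T(u_n))^2]=(s^2+o(1))\delta_n,\qquad E[(R(u_n)-R(v_n))^2]=o(\delta_n).
\]
\end{lemma}

\begin{proof}
Call a sequence of events negligible if its probability is $o(\delta_n)$. By H\"older's inequality and (C2), the integral of $B^2$ over negligible events is $o(\delta_n)$.

Let $\Omega_n$ be the event that $u_n$ is upcrossed at one of the instants $-1,0,r_n+1,r_n+2$, or that two different runs meet $\{1,\dots,r_n\}$. The first possibility has probability at most $4q(u_n)$. The second requires two successive upcrossings in the block at distance at least $3$. Hence $\Omega_n$ is negligible by (C4). Outside $\Omega_n$ the block contains either no upcrossing or exactly one complete run.

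Let $R_j$ be the number of runs of length $j$ that end in the block, so that $E[R_j]=(\eta\tp(j)+o(1))\delta_n$. For fixed $j_0$, outside $\Omega_n$,
\[
(R-\eta T)^2\ind\{T\le j_0\}=\sum_{j\le j_0}(1-\eta j)^2R_j .
\]
On $\Omega_n$ both sides are at most $j_0^2B^2$. Moreover $|R-\eta T|\le T$ and $E[T^2\ind\{T>j_0\}]\le C\delta_n/j_0$. The first claim follows, because $\eta\sum_j(1-\eta j)^2\tp(j)=s^2$.

For the second claim, note that
\[
p(u)\le P(X_1>u,\,X_{l_n+1}>u)+l_nq(u)\le p(u)^2+\beta(l_n)+l_nq(u).
\]
Hence $\{X_1>u_n\}$ is negligible. Outside this event and $\Omega_n$, $R(u_n)$ is the indicator of $D(u_n)=\{\max_{1\le i\le r_n+1}X_i>u_n\}$. Therefore $E[(R(u_n)-\ind_{D(u_n)})^2]=o(\delta_n)$ and
\[
P(D(u_n))=r_ng(u_n)+o(\delta_n)=(\eta+o(1))\delta_n.
\]
The same holds for $v_n$. The events $D(u_n)$ and $D(v_n)$ are nested, so their difference is negligible.
\end{proof}

\section{Fluctuations of the counts across levels}

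Fix real numbers $a_1,a_2$ and put
\[
G_n(u)=a_1\big(\hN(u)-ng(u)\big)+a_2\big(\tN(u)-nq(u)\big),\qquad \xi(u)=a_1R(u)+a_2T(u).
\]
We use the blocking scheme familiar from \cite{dr}. Counting runs by their ends rather than their beginnings changes $\hN$ by at most $1$. Divide $\{1,\dots,n-3\}$ into $b=[(n-3)/(r_n+l_n)]$ long blocks of length $r_n$, alternating with $b$ short blocks of length $l_n$, and a remainder. By (C2) and $\delta_n=O(1)$, the remainder contributes $O_P(1)$ to $G_n$, uniformly on $I_n$.

The observations on which two blocks of the same kind depend are at least $l_n-2$ instants apart. By Berbee's coupling lemma \cite{ber}, the blocks of each kind can be replaced by independent copies outside an event of probability at most $b\beta(l_n-2)\to0$. Thus
\begin{equation}\label{dec}
G_n=G_n^{(1)}+G_n^{(2)}+O_P(1)\quad\text{uniformly on }I_n,
\end{equation}
where $G^{(1)}_n$ is a sum of $b$ independent centred copies of $\xi$, and $G_n^{(2)}$ is the analogous sum for the short blocks. Since $T(u)^2$ is at least the sum of the squared counts in $[r_n/l_n]$ disjoint short blocks,
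\begin{equation}\label{var}
\sup_{u\in I_n}E[G_n^{(1)}(u)^2]=O(k),\qquad \sup_{u\in I_n}E[G_n^{(2)}(u)^2]=o(k).
\end{equation}

Write $S_n=\hN-\eta\tN$, so that $\widehat\eta_n-\eta=S_n/\tN$. By (C4), at levels close to $v_n$ we have $S_n=G_n+o(\sqrt k)$ with $(a_1,a_2)=(1,-\eta)$. We first record the normal limit of \cite{smfp} in our setting.

\begin{proposition}\label{det}
If $u_n$ is close to $v_n$, then $S_n(u_n)/\sqrt k$ and $\sqrt k(\widehat\eta_n(u_n)-\eta)$ converge in distribution to $\mathcal N(0,s^2)$.
\end{proposition}

\begin{proof}
We have $E[\xi(u_n)]=o(\delta_n)$, so $b\operatorname{Var}\xi(u_n)=(s^2+o(1))k$ by Lemma \ref{mom}. Also $bE|\xi(u_n)|^3=O(k)$. Apply Lyapunov's theorem together with (\ref{dec}) and (\ref{var}). The last two also give $\tN(u_n)/k\to1$ in probability.
\end{proof}

The counts change only when the level passes an observation. We therefore define the \emph{mass} of an interval $J\subset I_n$ as
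\[
M(J)=nP(X_1\in J)/k.
\]
If $x_n$ varies by $\Delta$ on $J$, then $M(J)\le2\Delta m_n$. We write $\osc_Jf=\sup_{u,u'\in J}|f(u)-f(u')|$.

\begin{lemma}\label{max}
Let $G$ be $G_n^{(1)}$ or $G_n^{(2)}$, and let $J\subset I_n$ be an interval of mass at most $M$. Then
\[
E[\osc_JG]\le C\sqrt k\,M^{1/4},\qquad E\Big[\sup_J|G|\Big]\le C\sqrt{k\log(2+M)} .
\]
\end{lemma}

\begin{proof}
Let $\boldsymbol\xi(u)\in\mathbb R^b$ be the vector of uncentred block sums. Let $B_j$ be the analogue of $B$ for block $j$, and put $Q=\sum_jB_j^3\ge\sum_jB_j^2$. Among the observations on which the blocks depend, let $V$ be the number in $J$ and $V(u)$ the number in $J\cap(-\infty,u]$. Then $E[Q]\le Ck$ and $E[V]\le Mk$.

Each observation enters a bounded number of indicators, so
$\|\boldsymbol\xi(u)-\boldsymbol\xi(u')\|_1\le C|V(u)-V(u')|$ for $u,u'\in J$. The Cauchy--Schwarz inequality $\|f\|_2^4\le\|f\|_1\|f\|_3^3$ gives
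\begin{equation}\label{cs}
\|\boldsymbol\xi(u)-\boldsymbol\xi(u')\|_2^4\le CQ\,|V(u)-V(u')| .
\end{equation}
Hence the finite set $\boldsymbol\xi(J)$ is covered by $1+CQV/t^4$ Euclidean balls of radius $t$. Its diameter is at most $C\min\{(QV)^{1/4},Q^{1/2}\}$. Symmetrization and Dudley's entropy bound (\cite{vw}, Lemma 2.3.1 and Corollary 2.2.8), the latter applied given the data, yield
\[
E[\osc_JG]\le C\,E\Big[\min\Big\{(QV)^{1/4},\ \sqrt{Q\log(2+V/Q)}\Big\}\Big].
\]
Both functions in the minimum are concave and non-decreasing in $(Q,V)$. Jensen's inequality and (\ref{var}) finish the proof.
\end{proof}

The next lemma provides the sharp constant. Its proof uses Talagrand's inequality in the form given by Massart \cite{mas}. Let $Z$ be the supremum of the absolute values of countably many centred sums of functions of the same independent random elements. Suppose that all summands are bounded by $t$ and all sums have variance at most $w$. Then
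\begin{equation}\label{tal}
P\big(Z>2E[Z]+C\sqrt{wy}+Cty\big)\le e^{-y},\qquad y>0.
\end{equation}

\begin{lemma}\label{sharp}
Let $J_n\subset I_n$ be intervals.
\begin{itemize}
\item[\bf i)] If $M(J_n)=O(1)$, then the largest oscillation of $G_n/\sqrt k$ over subintervals of $J_n$ of mass at most $\epsilon$ tends to $0$ in probability as $n\to\infty$ and then $\epsilon\to0$.
\item[\bf ii)] Suppose that $L_n\to\infty$, $L_n=o(k)$ and $\log M(J_n)\le(1+o(1))L_n$. If $\omega\ge0$ and $E[\xi(u)^2]\le(\omega^2+o(1))\delta_n$ uniformly on $J_n$, then
\[
\sup_{J_n}|G_n|\le(\omega+o_P(1))\sqrt{2kL_n}.
\]
The same statement holds with $\xi-\xi(v_n)$ and $G_n-G_n(v_n)$ in place of $\xi$ and $G_n$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $1\le y=o(k)$ and $t=(k/y)^{1/3}$, so that $k/t^2=ty=o(\sqrt{ky})$. In $G_n^{(1)}$ and $G_n^{(2)}$, replace by zero the blocks with $B_j>t$, and recentre. The supremum of the resulting change has mean at most
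\[
CbE[B\ind\{B>t\}]\le Ck/t^2=o(\sqrt{ky}).
\]
The proof of Lemma \ref{max} applies unchanged to the truncated sums.

Divide $J_n$ into $N\le1+M(J_n)/\epsilon$ consecutive cells of mass $\epsilon$, the last possibly smaller, with neighbouring cells sharing an endpoint. By (\ref{cs}), an increment within a cell has variance at most $Ck\sqrt\epsilon$. Apply Lemma \ref{max} and (\ref{tal}) to each cell. Outside an event of probability at most $2Ne^{-y}$, both truncated sums oscillate on every cell by at most
\[
(C\epsilon^{1/4}+o(1))\sqrt{ky}.
\]
Taking $y=2\log(1/\epsilon)$ proves i).

For ii), take $y=(1+\epsilon)L_n$, so that $Ne^{-y}\to0$, and apply Bernstein's inequality at one point of each cell. Outside an event of probability at most $4Ne^{-y}$, at all these points the first truncated sum is bounded in absolute value by $\sqrt{2(\omega^2+o(1))ky}+Cty$, and the second by $o(\sqrt{ky})$. Now let $\epsilon\to0$. Finally, $\xi-\xi(v_n)$ has the same increments as $\xi$ and is also bounded by $CB$, so the same proof applies to it.
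\end{proof}

\section{Weak consistency}

We start by locating $\hv$. Note that $\log m_n=o(k)$ is equivalent to $L_n=o(k)$. Under this condition, for $A\ge2$ choose levels $u_n^-<v_n<u_n^+$ with
\[
x_n(u_n^-)=1+A/\sqrt k,\qquad x_n(u_n^+)=1-A\sqrt{L_n/k},
\]
and put $K_n=[u_n^-,u_n^+]$. On $K_n$ we have $x_n\to1$ uniformly, and
\begin{equation}\label{mass}
M(K_n)\le CA\mu_n\sqrt{L_n}.
\end{equation}

\begin{lemma}\label{loc}
If $\log m_n=o(k)$, then $\displaystyle\lim_{A\to\infty}\liminf_{n\to\infty}P(u_n^-<\hv\le u_n^+)=1$.
\end{lemma}

\begin{proof}
Take $(a_1,a_2)=(0,1)$. The constants below do not depend on $A$. By (C3), $nq(u_n^-)\ge k+(c_1A-C)\sqrt k$. By (\ref{dec}) and (\ref{var}), the probability that $\tN(u_n^-)\ge k$ is therefore close to $1$ for large $A$. In that case $\hv>u_n^-$, since $\tN$ is a right-continuous step function.

The levels $u\ge u_n^+$ are covered by the intervals
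\[
J_i=\big\{u:\ 2^iA\sqrt{L_n/k}\le1-x_n(u)\le2^{i+1}A\sqrt{L_n/k}\big\},\qquad i\ge0.
\]
For large $A$, (C3) gives $nq(u)\le k-\frac12c_12^iA\sqrt{kL_n}$ on $J_i$. Also $M(J_i)\le2^{i+1}A\mu_n\sqrt{L_n}$, so that $\log(2+M(J_i))\le CL_n\log(2^iA)$. By Lemma \ref{max} and Markov's inequality,
\[
\sum_{i\ge0}P\Big(\sup_{J_i}|G_n^{(1)}+G_n^{(2)}|\ge\tfrac14c_12^iA\sqrt{kL_n}\Big)\le C\sum_{i\ge0}\frac{\sqrt{\log(2^iA)}}{2^iA}.
\]
The right-hand side tends to $0$ as $A\to\infty$. In view of (\ref{dec}), with probability close to $1$ we have $\tN(u)<k$ for all $u\ge u_n^+$.
\end{proof}

On the event in Lemma \ref{loc}, the counts at $\hv-$ are the counts at some level of $K_n$. Since $\tN(\hv-)\ge k$, on that event
\begin{equation}\label{basic}
|\ce-\eta|\le\frac1k\sup_{K_n}|S_n|,\qquad \ce\le\frac1k\sup_{K_n}\hN .
\end{equation}
In the proofs that use $K_n$, we let $n\to\infty$ for fixed $A$ and then let $A\to\infty$.

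\begin{theorem}\label{cons}
If $\log m_n=o(k)$, then $\ce$ is weakly consistent. More precisely,
\[
\ce-\eta=O_P\big(\sqrt{L_n/k}\big)\qquad\text{and}\qquad nq(\hv)/k=1+O_P\big(\sqrt{L_n/k}\big).
\]
\end{theorem}

\begin{proof}
By (\ref{mass}), $\log(2+M(K_n))=O(L_n)$. Lemma \ref{max}, (\ref{dec}) and (C4) give $\sup_{K_n}|S_n|=O_P(\sqrt{kL_n})$, and (\ref{basic}) applies. The second statement follows from Lemma \ref{loc} and (C3).
\end{proof}

\section{Asymptotic normality}

When excursions are short compared with $\sqrt k$, estimating the level costs nothing.

\begin{theorem}\label{norm}
If $m_n=o(\sqrt k)$, then $\sqrt k\,(\ce-\widehat\eta_n(v_n))\xrightarrow{P}0$, and hence
\[
\sqrt k\,(\ce-\eta)\xrightarrow{d}\mathcal N(0,s^2).
\]
\end{theorem}

\begin{proof}
Now $M(K_n)\to0$ by (\ref{mass}). Lemma \ref{max}, (\ref{dec}), (C3) and (C4) give $\osc_{K_n}S_n=o_P(\sqrt k)$ and $\sup_{K_n}|\tN/k-1|=o_P(1)$. Therefore $\sqrt k(\ce-\eta)$ and $\sqrt k(\widehat\eta_n(v_n)-\eta)$ both equal $S_n(v_n)/\sqrt k+o_P(1)$, and Proposition \ref{det} applies.
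\end{proof}

In particular, for levels normalized for both exceedances and upcrossings, (C1)--(C4) alone give the normal limit. For long excursions the error can be of larger order, but in one direction only.

\begin{theorem}\label{mid}
If $m_n/\sqrt k\to\infty$ and $\log m_n=o(k)$, then
\[
-s-o_P(1)\ \le\ \sqrt{\frac{k}{\log(m_n^2/k)}}\;(\ce-\eta)\ \le\ o_P(1).
\]
\end{theorem}

\begin{proof}
We have $\log(m_n^2/k)\sim2L_n$, and $\log M(K_n)\le(1+o(1))L_n$ by (\ref{mass}). The first part of Lemma \ref{mom} and Lemma \ref{sharp} ii) give $\sup_{K_n}|S_n|\le(s+o_P(1))\sqrt{2kL_n}$. With (\ref{basic}), this proves the lower bound.

Next take $(a_1,a_2)=(1,0)$. By the second part of Lemma \ref{mom}, Lemma \ref{sharp} ii) applies to $G_n-G_n(v_n)$ with $\omega=0$. Since $G_n(v_n)=O_P(\sqrt k)$, we obtain $\sup_{K_n}|\hN-ng|=o_P(\sqrt{kL_n})$. On $K_n$ we have $x_n\le1+A/\sqrt k$, so $ng\le\eta k+O(\sqrt k)$ by (C3) and (C4). The second inequality in (\ref{basic}) now gives the upper bound.
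\end{proof}

The next result identifies what makes normality fail. Its first hypothesis says that the number of runs is nearly monotone in the level. The second says that a cluster can have different run lengths at levels that the sample cannot tell apart.

\begin{theorem}\label{fail}
Suppose that
\begin{itemize}
\item[\bf a)] $\sup\{\hN(u')-\hN(u):v_n\le u\le u'\}=O_P(\sqrt k)$;
\item[\bf b)] there is $\kappa>0$ such that, for all $A>0$ and $N\ge2$, there are levels $u_{n1},\dots,u_{nN}$ with $\sqrt k(1-x_n(u_{ni}))\to A$ and
$E[(T(u_{ni})-T(u_{nj}))^2]\ge(\kappa+o(1))\delta_n$ for $i\ne j$.
\end{itemize}
Then $\sqrt k(\ce-\eta)\to-\infty$ in probability.
\end{theorem}

\begin{proof}
Fix $A$ and $N$, and consider the vector with coordinates $(\tN(u_{ni})-nq(u_{ni}))/\sqrt k$. By (\ref{dec}), (\ref{var}) and Lyapunov's theorem it is tight, and each of its limits in distribution is a centred Gaussian vector $(Y_i)$. The variances are bounded by a constant $C$ not depending on $A$ or $N$. Since $E[T(u_{ni})-T(u_{nj})]=o(\delta_n)$, we have $E[(Y_i-Y_j)^2]\ge\kappa$ for $i\neq j$.

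Sudakov's minoration and Gaussian concentration (\cite{lt}, Chapter 3) give $E[\max_iY_i]\ge C^{-1}\sqrt{\kappa\log N}$ and $\operatorname{Var}(\max_iY_i)\le C$. By (C3), $nq(u_{ni})\ge k-(c_2A+C)\sqrt k$. So for large $N$, with probability close to $1$, some $u_{ni}$ is upcrossed at least $k$ times.

Choose $u_n$ with $x_n(u_n)=1-A/(2\sqrt k)$. It lies below all the $u_{ni}$ and does not depend on $N$, so $P(\hv>u_n)\to1$. On that event a), (\ref{dec}), (\ref{var}), (C3) and (C4) give
\[
k\ce\le\hN(u_n)+O_P(\sqrt k)\le\eta k-\tfrac12\eta c_1A\sqrt k+O_P(\sqrt k),
\]
with bounds in the $O_P$ terms that do not depend on $A$. Let $A\to\infty$.
\end{proof}

The failure comes from using the same observations to choose the level and to estimate $\eta$. A small pilot sample removes it.

\begin{corollary}\label{pilot}
Let $\log m_n=o(k)$, $0<\epsilon<1$ and $n'=[\epsilon n]$. Let $\hv'$ be the supremum of the levels upcrossed at least $kn'/n$ times by $X_1,\dots,X_{n'}$. Let $\eta_n'$ be the runs estimator at level $\hv'$ computed from $X_{n'+l_n},\dots,X_n$. Then
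\[
\sqrt{(1-\epsilon)k}\,(\eta'_n-\eta)\xrightarrow{d}\mathcal N(0,s^2).
\]
\end{corollary}

\begin{proof}
Both subsamples satisfy (C1)--(C4) with the same $v_n$ and with $k$ reduced in proportion to their sizes. By Lemma \ref{loc}, $x_n(\hv')\to1$ in probability. Up to an error $\beta(l_n)\to0$ in total variation, the two subsamples are independent. Condition on the first, and apply Proposition \ref{det} to the second.
\end{proof}

\section{Some examples}

In this section $\alpha>3$ is fixed, $k=o(\sqrt n)$, and $v_n\to\infty$ solves $nq(v_n)=k$. We take $r_n=[n^{2/5}]$ and $l_n=[n^{1/3}]$. The examples are regenerative; for extremes of such sequences see Rootz\'en \cite{roo}.

\subsection{The ladder process}

Let $P(H>u)=u^{-\alpha}$ for $u\ge1$. Independently, let $\zeta_1,\zeta_2,\dots$ be i.i.d.\ with an arbitrary law $\tp$ on $\{1,\dots,d\}$ such that $\tp(d)>0$. Denote its mean by $1/\eta$ and its second moment by $\sigma^2$.

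A \emph{cycle} starts at $H-[H]$ and climbs to its top $H$ through the steps $[H-i,H-i+1)$, $i=[H],\dots,1$. On step $i$ it moves alternately up and down between the two endpoints, $\zeta_i$ times up and $\zeta_i-1$ times down. After the last move the path restarts with an independent cycle. The cycle length is $\Lambda=1+\sum_{i\le[H]}(2\zeta_i-1)\le2dH$. Put $\lambda=E[\Lambda]$, and let ${\bf X}$ be the stationary version of this sequence.

For $u\ge2$, a cycle with $H\le u$ does not upcross $u$. A cycle with $H>u$ contributes exactly one run, of length $\zeta_{\lceil H-u\rceil}$. Runs of different cycles do not merge, since the first two values of a cycle are below $2$. The top is visited $\zeta_1$ times, and the point $H-i$ is visited $\zeta_{i+1}+\zeta_i-1$ times for $1\le i<[H]$. Hence
\begin{equation}\label{lad}
g(u)=\eta q(u)=\frac{u^{-\alpha}}{\lambda},\qquad \tp_u=\tp,\qquad p(u)=q(u)+(2-\eta)\sum_{i\ge1}q(u+i),
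\end{equation}
and so
\[
v_n=\Big(\frac{n}{\lambda\eta k}\Big)^{1/\alpha},\qquad m_n\sim\frac{2-\eta}{\alpha-1}\,v_n .
\]
A sample contains $(1+o_P(1))n/\lambda$ cycles, so ${\bf X}$ has upcrossings index $\eta$ and extremal index $0$.

\begin{proposition}\label{check}
The ladder process satisfies (C1)--(C4).
\end{proposition}

\begin{proof}
The length $\Lambda$ takes the coprime values $2d$ and $4d-1$, and $E[\Lambda^3]<\infty$. So the first time at which two independent stationary copies start a cycle together has a finite second moment (\cite{lin}, Chapter II). This gives $\beta(l)=O(l^{-2})$, and (C1) follows.

Let $w_n=\min I_n$, which is of the order of $v_n$. Then $B$ is at most $d$ times the number of cycles that meet the block and have top above $w_n$. The cycle in progress at instant $1$ has such a top with probability
\[
E[\Lambda\ind\{H>w_n\}]/\lambda=O(v_nk/n)=o(\delta_n).
\]
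The number of the other such cycles is dominated by a binomial variable with mean $r_nw_n^{-\alpha}=O(\delta_n)=o(1)$. This gives (C2).

By (\ref{lad}), $p'(u)/q'(u)=1+(2-\eta)\sum_{i\ge1}(1+i/u)^{-\alpha-1}$ increases with $u$. Thus $nq/k$ is a convex function of $x_n$. It equals $0$ at $0$ and $1$ at $1$, and is bounded at $2$. This gives (C3). Finally, the probability in (C4) is at most $q(u_n)r_nu_n^{-\alpha}=o(k/n)$, and the rest of (C4) is contained in (\ref{lad}).
\end{proof}

Thus $\widehat\eta_n(v_n)$ is asymptotically normal however slowly $k$ grows, and Theorem \ref{norm} describes $\ce$ when $\mu_n\to0$. To describe the other regimes, assume that $\tp$ is not degenerate, so that $s>0$.

Let $W$ be Slepian's process \cite{sle}, that is, $W(t)$ is the increment of a two-sided standard Brownian motion over $[t,t+1]$. It is stationary, with covariance function $(1-|t|)^+$. For $\rho>0$ put
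\[
\Xi_\rho=\inf\{z\in\mathbb R:\ z+W(\rho z)\ge0\}.
\]
Also let $\psi(y)=\sup_{t\ge0}\{t-y\log E[e^{t\zeta_1}]\}$. This is $y$ times the Cram\'er rate function of $\zeta_1$ at $1/y$. On $[1/d,\eta]$ it is continuous and convex, and it decreases strictly to $\psi(\eta)=0$. For $0<c\le\infty$ put
\[
\eta_c=\min\{y\in[1/d,\eta]:\psi(y)\le c\}<\eta .
\]

\begin{theorem}\label{ladder}
Consider the ladder process with a non-degenerate $\tp$.
\begin{itemize}
\item[\bf i)] If $m_n/\sqrt k\to\mu\in(0,\infty)$, then
\[
\sqrt k\,(\ce-\eta)\xrightarrow{d}s\,\Xi_\rho,\qquad \rho=\frac{\mu s(\alpha-1)}{\alpha\eta(2-\eta)} .
\]
Moreover $P(\Xi_\rho\le z)>\Phi(z)$ for every $z$, where $\Phi$ is the standard normal distribution function.
\item[\bf ii)] If $m_n/\sqrt k\to\infty$ and $\log m_n=o(k)$, then
\[
\sqrt{\frac{k}{\log(m_n^2/k)}}\;(\ce-\eta)\xrightarrow{P}-s .
\]
\item[\bf iii)] If $k^{-1}\log m_n\to c\in(0,\infty]$, then $\ce\xrightarrow{P}\eta_c$.
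\end{itemize}
\end{theorem}

Part iii) is a law of Erd\H os--R\'enyi type \cite{er}, with levels in the role of time windows.

\begin{proof}
Number the cycles that start after instant $1$, and denote their variables by $H_j$ and $\zeta_{j,i}$. The number completed by time $n$ is $n/\lambda+O_P(\sqrt n)$, and $\sqrt n\,v_n^{-\alpha}\to0$. The cycle in progress at instant $1$ exceeds $v_n/2$ with probability $o(1)$. So, with probability tending to $1$, for all $u\ge v_n/2$,
\begin{equation}\label{rep}
\hN(u)=\sum_{j\le n/\lambda}\ind\{H_j>u\},\qquad \tN(u)=\sum_{j\le n/\lambda}\ind\{H_j>u\}\,\zeta_{j,\lceil H_j-u\rceil}.
\end{equation}
Also $\hv>v_n/2$ with probability tending to $1$, because $\tN(v_n/2)/k\to2^\alpha$ in probability. We may therefore work with the right-hand sides of (\ref{rep}). Given the tops, $\tN(u)$ is a sum of $\hN(u)$ independent copies of $\zeta_1$, and its values at levels at least $1$ apart are independent.

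Almost surely, the steps of different cycles have no common endpoints. Hence $k\le\tN(\hv-)<k+d$ and
\begin{equation}\label{ratio}
\ce=\hN(\hv-)/k+O(1/k).
\end{equation}

\emph{Proof of i).} Put $\gamma=\lim\alpha\sqrt k/v_n=s/(\eta\rho)$. The variable $\Gamma_n=(\hN(v_n)-\eta k)/\sqrt k$ has a normal limit $\Gamma$. For fixed $t$, the increment $\hN(v_n-t)-\hN(v_n)$ has mean $(\eta\gamma t+o(1))\sqrt k$ and variance $O(\sqrt k)$. By monotonicity, locally uniformly in $t$,
\[
\hN(v_n-t)=\eta k+\sqrt k\,\big(\Gamma_n+\eta\gamma t+o_P(1)\big).
\]

Let $W_n(t)=-S_n(v_n-t)/(s\sqrt k)$. Given the tops, this is a sum of independent centred processes of size $O(k^{-1/2})$. Since $\operatorname{Var}\zeta_1=s^2/\eta^3$, the conditional covariance of $W_n(t)$ and $W_n(t')$ is $(\eta k)^{-1}$ times the number of cycles in which $v_n-t$ and $v_n-t'$ lie on the same step. Given $H>u$, the fractional part of $H$ has density $1+O(1/u)$. The covariance therefore tends to $(1-|t-t'|)^+$ in probability.

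By Lindeberg's theorem, applied conditionally, the finite-dimensional distributions of $(\Gamma_n,W_n)$ converge to those of $(\Gamma,W)$, with $\Gamma$ and $W$ independent. By (\ref{lad}), the mass of the interval between $v_n-t$ and $v_n-t'$ is at most $C|t-t'|$ for bounded $t,t'$. So Lemma \ref{sharp} i) upgrades the convergence to the locally uniform topology.

Change variable to $z=(\Gamma_n+\eta\gamma t)/s$, that is, $t=\rho z-\Gamma_n/(\eta\gamma)$. Since $\eta\tN=\hN-S_n$, we obtain, locally uniformly in $z$,
\[
\frac{\hN-\eta k}{s\sqrt k}=z+o_P(1),\qquad
\frac{\eta(\tN-k)}{s\sqrt k}=z+W_n\Big(\rho z-\frac{\Gamma_n}{\eta\gamma}\Big)+o_P(1).
\]
By independence and stationarity, the second process converges in distribution to $z+W(\rho z)$. Its first passage time to $[0,\infty)$ is the value of $z$ that corresponds to $\hv$. This time is tight, because $\hv-v_n=O_P(1)$ by Lemma \ref{loc}.

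The maximum of $z+W(\rho z)$ over a compact interval has no atom. Indeed, by the Cameron--Martin theorem, adding a constant to $W$ on a compact interval gives an equivalent law, so one atom would produce uncountably many. Hence the first passage time converges in distribution to $\Xi_\rho$, and (\ref{ratio}) gives the limit.

Finally, $\{\Xi_\rho\le z\}$ contains the events $\{z+W(\rho z)\ge0\}$ and $\{z-1/\rho+W(\rho z-1)\ge0\}$. They are independent, the first has probability $\Phi(z)$, and the second has positive probability.

\medskip
\emph{A bound used in ii) and iii).} Let $H_{(1)}>H_{(2)}>\cdots$ be the ordered tops in (\ref{rep}), and put $\Sigma_j=\zeta_1+\dots+\zeta_j$. If $j\sim yk$ with $0<y\le\eta$, then $H_{(j+1)}/v_n\to(\eta/y)^{1/\alpha}\ge1$ in probability. Since $\hN$ is monotone,
\begin{equation}\label{dual}
\hN(\hv-)\le j\iff\tN(u)\ge k\ \text{ for some }u\ge H_{(j+1)} .
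\end{equation}
For $0\le h<j$ we have $\hN\ge j-h$ on the interval $[H_{(j+1)},H_{(j-h)})$. By R\'enyi's representation, the variables $\mathcal E_i=\alpha i\log(H_{(i)}/H_{(i+1)})$ are i.i.d.\ standard exponential. The length $\ell$ of this interval thus satisfies
\[
\ell\ge\frac{H_{(j+1)}}{\alpha j}\sum_{i=j-h}^{j}\mathcal E_i .
\]
The interval contains at least $\ell$ levels spaced $1$ apart. By conditional independence and (\ref{dual}),
\begin{equation}\label{trials}
P\big(\hN(\hv-)>j\mid H_1,H_2,\dots\big)\le\exp\big\{-\ell\,P(\Sigma_{j-h}\ge k)\big\}.
\end{equation}

\emph{Proof of ii).} Fix $0<\epsilon<1$, and take $j=[\eta k-(1-\epsilon)s\sqrt{2kL_n}]$ and $h=[\sqrt k]$. Then $\ell\ge\mu_n/C$ with probability tending to $1$. We have $k-E[\Sigma_{j-h}]\sim(1-\epsilon)(s/\eta)\sqrt{2kL_n}$ and $\operatorname{Var}\Sigma_{j-h}\sim ks^2/\eta^2$. Since $L_n\to\infty$ and $L_n=o(k)$, the moderate deviation principle (\cite{dz}, Theorem 3.7.1) gives
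\[
P(\Sigma_{j-h}\ge k)=\exp\{-((1-\epsilon)^2+o(1))L_n\}=\mu_n^{-(1-\epsilon)^2+o(1)}.
\]
So the bound (\ref{trials}) tends to $0$ in probability. By (\ref{ratio}), with probability tending to $1$,
\[
\ce-\eta\le-(1-\epsilon)s\sqrt{2L_n/k}+O(1/k).
\]
Theorem \ref{mid} gives the matching lower bound.

\medskip
\emph{Proof of iii).} Let $1/d<y<\eta$, $j=[yk]$ and $h=0$. By Cram\'er's theorem (\cite{dz}, Theorem 2.2.3), $P(\Sigma_j\ge k)=e^{-k(\psi(y)+o(1))}$.

If $y>\eta_c$, then $\psi(y)<c$, while $\log\ell\ge\log m_n-o_P(k)$. Hence (\ref{trials}) tends to $0$ in probability, and $\ce\le y+o_P(1)$.

If $y<\eta_c$, then $c<\psi(y)<\infty$. The endpoints of the steps of the $j$ highest cycles cut $[H_{(j+1)},\infty)$ into at most $1+j(H_{(1)}+1)=O_P(k^2m_n)$ intervals. On each of them $\tN$ is constant, and it reaches $k$ with conditional probability at most $P(\Sigma_j\ge k)$. A union bound and (\ref{dual}) give $\ce\ge y-o_P(1)$. Since $\ce\ge1/d$ by (\ref{rep}), the case $\eta_c=1/d$ is also covered.
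\end{proof}

Here $m_n$ is of order $(n/k)^{1/\alpha}$, so $\log m_n$ is of order $\log n$. Applying Theorems \ref{cons}, \ref{norm} and \ref{ladder} along subsequences gives necessary and sufficient conditions.

\begin{corollary}\label{iff}
For the ladder process with a non-degenerate $\tp$, the estimator $\ce$ is consistent if and only if $k/\log n\to\infty$. Moreover $\sqrt k(\ce-\eta)\xrightarrow{d}\mathcal N(0,s^2)$ if and only if $k/n^{2/(\alpha+2)}\to\infty$.
\end{corollary}

\subsection{A sawtooth observed with error}

Independent measurement errors are enough to destroy normality. Let $\{Y_i\}$ be the ladder process with $\zeta_i\equiv1$, which rises by unit steps to a Pareto height and is then reset. Put $X_i=Y_i+U_i$, where the $U_i$ are i.i.d.\ uniform on $(-1,1)$ and independent of $\{Y_i\}$.

\begin{proposition}
This sequence has upcrossings index $\eta=24/25$. If $k=o(n^{2/(\alpha+2)})$, then (C1)--(C4) hold, so $\sqrt k(\widehat\eta_n(v_n)-\eta)$ is asymptotically normal, but $\sqrt k(\ce-\eta)\to-\infty$ in probability.
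\end{proposition}

\begin{proof}
Let $u\ge3$. Within a cycle, the errors can affect the exceedances of $u$ only where $Y_i$ equals $u-\phi$ or $u-\phi+1$, with $\phi\in[0,1)$ the fractional part of $u-H$. So a cycle in which ${\bf X}$ exceeds $u$ contributes exactly one run, of length $1$ or $2$. Hence $\hN$ is monotone up to $O(1)$, which gives hypothesis a) of Theorem \ref{fail}.

If $H>u+1$, the run has length $2$ exactly when the first of these two observations exceeds $u$ and the second does not. Given $H$, this has probability $\phi(1-\phi)/4$, whose integral over $[0,1)$ is $1/24$. Given $H>u+1$, the density of $\phi$ is $1+O(1/u)$. Also $P(|H-u|\le1)=O(u^{-\alpha-1})$. Therefore, up to factors $1+O(1/u)$,
\[
\lambda g(u)=u^{-\alpha},\qquad \lambda q(u)=\tfrac{25}{24}u^{-\alpha},\qquad \lambda p(u)=\frac{u^{1-\alpha}}{\alpha-1},\qquad\tp_u(2)=\tfrac1{24}.
\]
This identifies $\eta$. The assumption on $k$ means that $\sqrt k=o(v_n)$. So $nq=k\,x_n^{\alpha/(\alpha-1)}+o(\sqrt k)$ on $I_n$, which gives (C3), and the last two parts of (C4) hold. Conditions (C1), (C2) and the first part of (C4) follow as in Proposition \ref{check}, since bounded independent errors do not increase $\beta$ and move the tops by at most $1$.

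For hypothesis b), take $u_{ni}=v_n\{1+A/((\alpha-1)\sqrt k)\}+2i$. In a cycle with $H>u_{nN}+1$, the run lengths at these levels involve different errors and the same $\phi$. Given $H$ they are thus i.i.d., and two of them differ with probability at least $\phi(1-\phi)/4$. So the expected number of cycles that start in the block and have different run lengths at $u_{ni}$ and $u_{nj}$ is at least $(1/25+o(1))\delta_n$.

Consider the event that two cycles with $H>v_n-1$ meet the block, or that one such cycle straddles an end of it. By the bounds used for (C2), it contributes $o(\delta_n)$ to this expectation. Hence $P(T(u_{ni})\ne T(u_{nj}))\ge(1/25+o(1))\delta_n$, and Theorem \ref{fail} applies.
\end{proof}

\begin{remark}
In both examples the run lengths are bounded. So the confidence interval of \cite{smfp}, Corollary 4.2, has length $O(k^{-1/2})$ when it is computed at $\hv-$. For $k=o(n^{2/(\alpha+2)})$ and $s>0$, its coverage probability therefore tends to zero.
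\end{remark}

\section{Conclusions}

Whether the level can be chosen by counting upcrossings depends on how their number $k$ compares with the mean duration $m$ of an excursion. Under (C1)--(C4), consistency holds for $k\gg\log m$, and the normal limit known for deterministic levels holds for $k\gg m^2$. The ladder process shows that neither requirement can be weakened, for any bounded non-degenerate run length distribution. Between the two thresholds the estimator can overstate the clustering by $\sqrt{\log(m^2/k)}$ standard errors, and to first order by no more. Choosing the level on a pilot sample restores normality in the whole of this range.

We have not examined finite sample behaviour, nor the blocks estimators of \cite{ms}. The latter would be needed for sequences that violate $\widetilde D^{(3)}$.

\end{document}
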